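# Measurement Bounds for Alternating Projections onto the Non-Convex P-norm Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $L_p$POCS, the method of Das Gupta and Kumar that recovers a sparse vector in $\mathbb R^N$ by projecting alternately onto the solutions of $m$ linear equations and onto an $L_p$ ball. We fix $0<p<1$ and grant the method exact projections and the true norm of the signal. For $\sqrt N\le k\le cN$, the number of Gaussian measurements needed to recover every $k$-sparse signal from every starting point has exact order $N(\frac kN\log\frac Nk)^{\alpha}$. The exponent $\alpha<1$ is explicit and changes form at $p=1/2$ and $p=2/3$. Without the logarithm, the lower bound holds for every matrix that has the restricted isometry property once its rows are orthonormalized. The usual least norm start also fails. When $N$ is at least a certain power of $m$ and $\log N=o(m)$, it permanently misses an entry of some signal with only $o(\sqrt{m/\log N})$ non-zeros.

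## 1. Introduction

Non-convex $L_p$ priors describe sparse data more closely than the $L_1$ prior, and it is natural to hope that they also save measurements. Das Gupta and Kumar [7] gave a search method for projection onto the $L_p$ ball, and faster numerical schemes followed [16, 17]. A main application in [7] is $L_p$POCS, which substitutes this projection into the alternating scheme of Candès and Romberg [4]. In this work we ask how well that method can perform once the projection itself is perfect.

A norm ball projection is commonly combined with the measurements in one of two ways:

1. alternating projections, where each step moves to the nearest vector consistent with the data, and
2. long step gradient projection, where the move is about $N/m$ times longer.

For $p=1$ and the true norm, both succeed with $O(k\log(N/k))$ Gaussian measurements [3, 5, 11]. For $p<1$, Bahmani and Raj [1] and Oymak et al. [11] prove the same for the long step. The short step theorem of [11] requires convexity. Applied to alternating projections, the condition of [1] forces $m$ to be a fixed fraction of $N$, as does the condition of Hesse et al. [10] for hard thresholding. We know of no earlier lower bound specific to $L_p$POCS, and of no global guarantee for it with $m=o(N)$. We prove both, and for $k\ge\sqrt N$ they match.

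Some of our tools are borrowed. Cartis and Thompson [6] analyze hard thresholding through its fixed points. The energy count in Prop. 2.3 is the one behind the Welch bound [15]. Aligning a signal with one column of the matrix is a familiar way to defeat greedy selection [12]. The additional difficulty for $0<p<1$ is that coordinates can trade norm continuously, and the price of this trade determines the exponent.

### 1.1. Alternating projections and traps

Throughout, $c,C>0$ denote constants depending only on $p\in(0,1)$, and $\|\cdot\|$ is the Euclidean norm. Let $\Phi\in\mathbb R^{m\times N}$ have rank $m$, and put
$$P=\Phi^T(\Phi\Phi^T)^{-1}\Phi,\qquad \eta=m/N,\qquad G=P/\eta,\qquad \delta_{s}=\max_{|S|\le s}\|G_{SS}-I\|.$$
Thus $\delta_s$ is the restricted isometry constant of $\Phi$ after its rows are orthonormalized and rescaled.

For a signal $\hat x\neq0$ let $z=\|\hat x\|_p^p$ and $\mathcal B=\{x:\|x\|_p^p\le z\}$. Let $\Pi(v)$ be the set of points of $\mathcal B$ nearest to $v$. A *run* of $L_p$POCS is any sequence with
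$$v^t=x^t+P(\hat x-x^t),\qquad x^{t+1}\in\Pi(v^t).\tag{1}$$
When $m<N$, no other radius can give exact recovery from every start. A smaller ball excludes $\hat x$, and a larger one contains other solutions of $\Phi x=\Phi\hat x$.

A *trap* is a non-empty compact set $\mathcal K\subset\mathcal B$, not containing $\hat x$, such that for each $\epsilon>0$ all runs started close enough to $\mathcal K$ stay within $\epsilon$ of it. Define
$$\gamma_1=\frac{1-p}{\max(1,2p)},\qquad\gamma_2=\frac{1-p}{2-p},\qquad\gamma=\max(\gamma_1,\gamma_2),$$
$$\alpha=\frac1{1+2\gamma}=\begin{cases}1/(3-2p),&p\le 1/2,\\ p,&1/2\le p\le 2/3,\\ (2-p)/(4-3p),&p\ge2/3.\end{cases}$$

**Theorem 1.1.** *Let $\sqrt N\le k\le cN$ and $m_*=N(\frac kN\log\frac Nk)^\alpha$.*

*(a) For every $\Phi$ with $\delta_{2k}\le1/20$ and $m\le cN(k/N)^\alpha$, some $k$-sparse signal has a trap.*

*If $\Phi$ has independent standard Gaussian entries, the following hold with probability at least $1-Ce^{-c\sqrt N}$.*

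*(b) If $k\le m\le cm_*$, some $k$-sparse signal has a trap.*

*(c) If $Cm_*\le m\le N$, then for every $k$-sparse signal every run converges linearly to the signal.*

For $k=\sqrt N$ and the value $p=0.6$ used in [7], the threshold has order $N^{0.7}(\log N)^{0.6}$. The $L_1$ version needs only $O(\sqrt N\log N)$ measurements.

A trap need not capture the usual start $x^0=0$, for which $v^0$ is the least norm solution. That start has its own lower bound.

**Theorem 1.2.** *Let $\Phi$ be standard Gaussian, with $m\to\infty$, $N\ge m^{(3-p)/(1-p)}$ and $\log N=o(m)$. With probability tending to one, there are a signal $\hat x$ with*
$$O\big((m/\log N)^{1/2-(1-p)^2/40}\big)$$
*non-zeros and an index $i$ with $\hat x_i\ne0$, such that every run from $x^0=0$ has $x_i^t=0$ for all large $t$.*

At this sparsity, the coherence of $\Phi$ alone guarantees that orthogonal matching pursuit recovers every signal [13].

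## 2. Traps for well conditioned measurements

We use the following properties of $x\in\Pi(v)$ from [7, Sec. 2].

- Signs are preserved, and $|x_j|\le|v_j|$.
- If $|v_j|>|v_l|$, then $|x_j|\ge|x_l|$.
- Either $x=v$ or $\|x\|_p^p=z$.
- There is a multiplier $\theta\ge0$ with
$$|v_j|-|x_j|=\theta|x_j|^{p-1}\quad\text{whenever }x_j\ne0.\tag{2}$$

The function $f(x)=\frac12\|P(\hat x-x)\|^2$ is half the squared distance to the solution set. It never increases along a run inside $\mathcal B$.

Let $\|e\|_{(k)}$ be the norm of the $k$ largest entries of $e$. Let $\mathcal C$ be the set of $h$ with $\|h_{T^c}\|_p\le\|h_T\|_p$ for some $|T|\le k$. If $\hat x$ is $k$-sparse and $x\in\mathcal B$, subadditivity of $|\cdot|^p$ gives $\hat x-x\in\mathcal C$. Our first proposition is the standard block estimate of [5].

**Proposition 2.1.** *For $h\in\mathcal C$ and any $e$,*
$$\|h\|_1\le2\sqrt k\|h\|,\qquad|\langle h,e\rangle|\le3\|h\|\|e\|_{(k)},\qquad\|(G-I)h\|_{(k)}\le3\delta_{2k}\|h\|.$$
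*In particular, $\frac12\|h\|^2\le\langle h,Gh\rangle\le\frac32\|h\|^2$ if $\delta_{2k}\le1/20$.*

*Proof:* Split the indices into blocks $T_0,T_1,\dots$ of size $k$, by decreasing $|h_j|$. The cone inequality holds for $T_0$. Multiplying its $p$-th power by $\min_{T_0}|h_j|^{1-p}$ gives $\|h_{T_0^c}\|_1\le\|h_{T_0}\|_1$, and hence the first claim. Then $\sum_r\|h_{T_r}\|\le\|h\|+\|h\|_1/\sqrt k\le3\|h\|$. The other claims follow block by block. □

**Proposition 2.2.** *Let $\mathcal K\subset\mathcal B\setminus\{\hat x\}$ be non-empty and compact. Suppose that $f$ is constant on $\mathcal K$ and strictly larger at all other nearby points of $\mathcal B$, and that every step from $\mathcal K$ lands in $\mathcal K$. Then $\mathcal K$ is a trap.*

*Proof:* Take $\epsilon$ small. Since $\Pi$ has a closed graph, there is $\epsilon'<\epsilon$ such that every step from within $\epsilon'$ of $\mathcal K$ lands within $\epsilon$ of it. Let $f_1>f(\mathcal K)$ be the infimum of $f$ over the points of $\mathcal B$ whose distance from $\mathcal K$ lies in $[\epsilon',\epsilon]$. The set $\{x\in\mathcal B:\operatorname{dist}(x,\mathcal K)<\epsilon',\ f(x)<f_1\}$ is invariant. Every run started close enough to $\mathcal K$ enters it in one step. □

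We call $\Phi$ *$a$-spread* if the following two conditions hold.

- (S1) For each non-zero $h\in\mathcal C$, more than $k$ entries of $Gh$ have magnitude at least $a\|h\|$.
- (S2) There are an index $i$, a set $S\not\ni i$ of $k-1$ indices and a number $a'\ge a$ such that $a'\le|G_{li}|\le3a'$ for $l\in S$.

**Proposition 2.3.** *If $\delta_{2k}\le1/20$ and $\eta\le1/40$, then $\Phi$ is $1/(6\sqrt m)$-spread.*

*Proof:* Let $h\in\mathcal C$ be a unit vector. Since $G^2=G/\eta$, we have $\|Gh\|^2\ge1/(2\eta)$, whereas $\|Gh\|_{(k)}\le2$. The entries after the $k$ largest therefore carry energy at least $1/(2\eta)-4\ge N/(4m)$. This gives (S1).

Now let $h$ be the $i$-th basis vector, and let $u_r$ be the $(rk+1)$-th largest magnitude in $Gh$, padding with zeros. Suppose each $r\ge1$ has $u_r<1/(2\sqrt m)$ or $u_{r+1}<u_r/3$. Then the same energy is at most
$$\tfrac98ku_1^2+\tfrac1{4\eta}\le\tfrac92+\tfrac1{4\eta},$$
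a contradiction. Any $r$ violating both alternatives supplies the block required in (S2). □

For the rest of this section we assume
$$\delta_{2k}\le1/20,\qquad \Phi\text{ is $a$-spread with }a\ge1/(6k),\qquad k\ge C.\tag{3}$$
Then $ka^p$ and $k(a\sqrt k)^{2-2p}$ exceed any prescribed constant.

### 2.1. One missing entry

In the first construction, the detected entries slightly overshoot and use up the norm that belongs to the missing entry.

**Proposition 2.4.** *Under (3), if $ka^2\ge C\eta^{2\gamma_1}$, some $k$-sparse signal has a trap consisting of one point.*

*Proof:* Take $i,S,a'$ from (S2), rename $a'$ as $a$, and put $n=k-1$ and $\rho=na^2$. By changing signs of coordinates, assume $G_{li}>0$ on $S$. We write $\mathbf 1_S$ and $\mathbf 1_i$ for indicator vectors. Let
$$\beta=G_{SS}^{-1}\big(G_{Si}-\tfrac a2\mathbf 1_S\big).$$
The vector in parentheses has entries in $[a/2,5a/2]$, and $\|G_{SS}^{-1}-I\|\le1/19$. Hence $\sum\beta_l\ge na/3$ and $\|\beta\|\le3a\sqrt n\le3\delta_{2k}$.

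Put $x=M\mathbf 1_S$ and $\hat x=x-\beta+\mathbf 1_i$. For every $M$, the vector $g=G(\hat x-x)$ satisfies $g_S=\frac a2\mathbf 1_S$ and $\|g\|_\infty\le2$. For $M\ge27a$, the power mean inequality gives
$$D(M):=nM^p-\sum_S|M-\beta_l|^p\ge nM^p-n(M^2-Ma/3)^{p/2}\ge\tfrac p6naM^{p-1}.$$
Also $D(M)\to0$ as $M\to\infty$. Since $na^p$ is large, we can choose $M$ with
$$D(M)=1,\qquad M^{1-p}\ge pna/6,\qquad M\ge27a/p.$$
Then $\|x\|_p^p=\|\hat x\|_p^p=z$.

For $y\in\mathcal B$ put $d=(x-y)_S$ and $s=\|y_{S^c}\|_p^p$, so that $s\le\sum_S(M^p-|M-d_l|^p)$. The elementary inequality $1-|1-u|^p\le\min(|u|,pu+u^2)$ yields
$$\|d\|^2\ge c\rho s^2,\qquad\tfrac a2\sum_S d_l\ge c\rho s-\|d\|^2/50.\tag{4}$$
With $v=x+\eta g$, it follows that
$$\tfrac12\|y-v\|^2-\tfrac12\|x-v\|^2\ge\tfrac14\|d\|^2+c\rho(\eta s+s^2)-\sum_{l\notin S}\big(2\eta|y_l|-\tfrac12y_l^2\big).$$

Only terms with $|y_l|\le4\eta$ contribute positively to the last sum. It is therefore at most
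$$C\min(\eta s^{1/p},\eta^{2-p}s)\le C\eta^{2\gamma_1}(\eta s+s^2).$$
For $p\le1/2$, this inequality follows by taking the geometric mean with weight $p/(1-p)$ on the first term. For $p\ge1/2$, it follows from $\eta^{1-q}s^q\le\eta+s$ with $q=(1-p)/p$. The hypothesis on $\rho$ now gives $\Pi(v)=\{x\}$.

Finally, (4) and $\|Pd\|^2\ge\eta\|d\|^2/2$ give
$$f(y)-f(x)\ge\eta\big(c\rho s-2s^{1/p}+\|d\|^2/10\big)-s^{2/p}.$$
This is positive for $y\ne x$ near $x$, so Prop. 2.2 applies. □

### 2.2. All entries missing

In the second construction, many small false entries hold the entire norm.

**Proposition 2.5.** *Under (3), if $ka^2\ge C\eta^{2\gamma_2}$, then every set $J$ of $k$ indices is the support of a signal having a trap whose points all vanish on $J$.*

*Proof:* Write $F(h)=\frac12\langle h,Gh\rangle$ and $A=a\sqrt k$. By (S1), $A\le2$. The proof has three stages.

*Choice of the signal.* Minimize $F(w-x)-\|w\|_1$ over $w$ supported in $J$ and $x$ vanishing on $J$, subject to $\|x\|_p\le\|w\|_p$. Since $w-x\in\mathcal C$, a minimizer exists. Optimality under common scaling gives $2F(w-x)=\|w\|_1$, so $\|w\|\le2\sqrt k$.

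Let $g=G(w-x)$. Increasing $|w_i|$ is feasible, which forces $w_i\ne0$ and $g_i\operatorname{sgn}w_i\ge1$ for $i\in J$. Reversing the sign of $w_i$ is feasible, which forces $|g_i|\le G_{ii}|w_i|\le2|w_i|$. Thus $|w_i|\ge1/2$ on $J$.

Some $j\in J$ has $|w_j|\le2$, and so $|g_j|\le4$. For $i\ne j$ and small $t$, it is feasible to lower $|w_i|$ by $t$ while raising $|w_j|$ by $5t$. Hence $|g_i|-1\le5(|g_j|-1)$, and
$$\|g_J\|_\infty\le16.\tag{5}$$

Set $\hat x=w$, so that $k/2\le z\le2k$, and define
$$V(s)=\min\{F(w-y):y_J=0,\ \|y\|_p^p\le s\}.$$
Let $\mathcal K$ be the set of minimizers for $s=z$. Each of them forms an optimal pair with $w$, so (5) holds throughout $\mathcal K$.

*The value of unused norm.* We claim that
$$V(z-t)-V(z)\ge cA^{2-p}t\qquad(0\le t\le z).\tag{6}$$
Let $y$ attain $V(s)$ for some $s\in[z/2,z]$, and put $g'=G(w-y)$ and $\omega=\langle g',y\rangle$. From $F(w-y)\le F(w)$ we get $F(y)\le Ck$. By (S1), some $l\notin J$ has $|g'_l|\ge A/2$.

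Take $b=A/8$ and $u=b^p/(ps)\le1$. The vector $(1-u)y+b\operatorname{sgn}(g'_l)\mathbf 1_l$ is feasible for $V(s)$, so
$$0\le u\omega-bA/2+2b^2+Cku^2.$$
Here $-bA/2+2b^2=-A^2/32$, and $Cku^2\le C'A^{2p}/k\le A^2/64$ by (3). Therefore $\omega\ge ckA^{2-p}$.

Scaling $y$ up shows that $V'(s)\le-\omega/(ps)\le-cA^{2-p}$ wherever the derivative exists in $(z/2,z)$. A non-increasing function falls by at least the integral of $-V'$. This gives (6) for $t\le z/2$, and monotonicity extends it to $t\le z$.

*Stability.* Let $x\in\mathcal K$ and $v=x+\eta G(w-x)$. For $y\in\mathcal B$ put $y'=y_{J^c}$ and $t=\|y_J\|_p^p$. Since $v$ lies in the solution set, $\frac12\|y'-v\|^2\ge f(y')$. By (5) and (6),
$$\tfrac12\|y-v\|^2\ge f(y')-\sum_J\big(16\eta|y_i|-\tfrac12y_i^2\big)\ge f(x)+(c\eta A^{2-p}-C\eta^{2-p})t.$$
The last coefficient is positive by hypothesis, and $\frac12\|x-v\|^2=f(x)$. A nearest point must therefore have $t=0$ and $f(y)=f(x)$, so it lies in $\mathcal K$.

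Moreover, $f$ is Lipschitz on $\mathcal B$, so $f(y)\ge f(x)+c\eta A^{2-p}t-O(t^{1/p})$. This exceeds $f(x)$ for small $t>0$. When $t=0$ and $y\notin\mathcal K$, we have $f(y)>f(x)$ by definition. Prop. 2.2 applies. □

These propositions give Theorem 1.1(a). There $m\le k^2$, so Prop. 2.3 supplies (3) with $a=1/(6\sqrt m)$. The bound on $m$ says that $k/m\ge C\eta^{2\gamma}$. We use Prop. 2.4 when $p\le2/3$ and Prop. 2.5 when $p\ge2/3$.

## 3. Global convergence

The matching upper bound rests on an inequality about the projection alone. Its two cases correspond to the two traps above.

**Proposition 3.1.** *Let $1/k\le\eta\le1$, let $\hat x$ be $k$-sparse, and let $x\in\Pi(v)$ for an arbitrary $v$. Put $h=\hat x-x$, $g=(v-x)/\eta$ and $e=g-h$. Then $\|e\|_{(k)}\ge c\eta^\gamma\|h\|$.*

*Proof:* Scale so that $\|h\|=1$. We may assume that $\epsilon=\|e\|_{(k)}$ is below a small constant. Prop. 2.1 gives $\langle h,g\rangle\ge1-3\epsilon$, so $x\ne v$ and $\|x\|_p^p=z$.

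We use one exchange argument twice. Let $0<b\le\eta|g_j|$, and choose $0\le d_l\le|x_l|$ on indices $l\ne j$ in the support of $x$, with $p\sum|x_l|^{p-1}d_l\ge b^p$. Move $x_j$ by $b$ toward $v_j$ and lower each $|x_l|$ by $d_l$. The result lies in $\mathcal B$ by subadditivity and concavity. Optimality of $x$ gives
$$\tfrac12\eta|g_j|b\le\eta\sum|g_l|d_l+\tfrac12\|d\|^2.\tag{7}$$
Let $O=\{l:x_lh_l<0\}$. On $O$ we have $|e_l|=|g_l|+|h_l|$.

*Case 1: $x$ has at most $2k$ non-zeros outside the support of $\hat x$.* Then $|O|\le3k$, so $\|e_O\|\le2\epsilon$. On $O$ put $d_l=\min(|x_l|,|h_l|)$, and let $E=\sum_O|x_l|^{p-1}d_l$. Since $x$ and $\hat x$ have equal norms,
$$\sum_{l\notin O}\big((|x_l|+|h_l|)^p-|x_l|^p\big)=\sum_O\big(|x_l|^p-|\hat x_l|^p\big)\le E.$$
Split the indices $l\notin O$ with $h_l\ne0$ into $M=\{|h_l|>|x_l|\}$ and the remainder $Q$. Then
$$\sum_M|h_l|^p+\sum_Q|x_l|^{p-1}|h_l|\le CE.$$
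Multiplying the bound for $Q$ by $\theta/\eta$ and using (2), we get $\sum_Q|g_lh_l|\le C\sum_O|g_l|d_l\le C\epsilon^2$. Since $g_lh_l\le0$ on $O$, it follows that $\sum_M|g_lh_l|\ge1/2$.

Let $\lambda=|g_j|$ be the largest magnitude of $g$ on $M$, so $\lambda\le2$. Hölder's inequality gives $\|h_M\|_1^{2-p}\le\|h_M\|_p^p\le CE$. Hence $E\ge c\lambda^{p-2}$.

Put $\nu=p$ if $p\le1/2$, and $\nu=1$ otherwise. Apply (7) with $sd$ in place of $d$, where $s=\lambda^2\eta^\nu/4\le1$, and with $b=c\lambda\eta^{\nu/p}$. For small $c$, we have $b\le\eta\lambda$ and $b^p\le psE$, as required. We obtain
$$\lambda^2\eta^{1+\nu/p}\le C(\eta s+s^2)\epsilon^2\le C\lambda^2\eta^{2\nu}\epsilon^2.$$
This says that $\epsilon\ge c\eta^{\gamma_1}$.

*Case 2: $x$ has more than $2k$ such non-zeros.* Let $j$ maximize $|g_j|$. Since $\|h\|_1\le2\sqrt k$, we have $\eta|g_j|\ge\tau:=\eta/(4\sqrt k)$. Among the false non-zeros, choose $k$ indices $l\ne j$ with
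$$|x_l|+|g_l|=|e_l|\le\epsilon/\sqrt k.$$

Each of them has $|x_l|\ge\tau/2$. Otherwise we could set $x_l$ to zero and move $x_j$ by $|x_l|$ toward $v_j$. This stays in $\mathcal B$ and changes $\frac12\|x-v\|^2$ by at most $|x_l|(|x_l|+4\epsilon\tau-\tau)<0$.

We may thus apply (7) with $b=p^{1/p}\tau/2$ and $d_l=b^p|x_l|^{1-p}/(pk)$ on these indices. After multiplication by $k$, it gives
$$\eta^2\le C\eta^{1+p}\epsilon^{2-p}+C\eta^{2p}\epsilon^{2-2p}/k.$$
Since $1/k\le\eta$, either $\epsilon\ge c\eta^{\gamma_2}$ or $\epsilon\ge c\eta^{(1-2p)/(2-2p)}$. The last exponent is at most $\gamma_2$, so the first bound holds in both cases. □

**Proposition 3.2.** *If $km\ge N$ and $\delta_{2k}\le c\eta^\gamma$, then for every $k$-sparse $\hat x$ and every run with $x^0\in\mathcal B$,*
$$\|x^t-\hat x\|\le2(1-c\eta^{1+2\gamma})^t\|x^0-\hat x\|.$$

*Proof:* Let $h^t=\hat x-x^t$. Apply Prop. 3.1 to $x^t\in\Pi(v^{t-1})$, for which $e=(G-I)h^t+(v^{t-1}-v^t)/\eta$. With Prop. 2.1, this gives $\|v^{t-1}-v^t\|\ge c\eta^{1+\gamma}\|h^t\|$. By Pythagoras and optimality of $x^t$,
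$$\|Ph^t\|^2+\|v^{t-1}-v^t\|^2=\|v^{t-1}-x^t\|^2\le\|Ph^{t-1}\|^2.$$
The claim follows because $\frac12\eta\|h^t\|^2\le\|Ph^t\|^2\le\frac32\eta\|h^t\|^2$. □

### 3.1. Gaussian measurements

We use three standard facts about a standard Gaussian $\Phi$.

- (G1) Its singular values lie within $2\sqrt m$ of $\sqrt N$, with probability at least $1-2e^{-m/2}$ [9].
- (G2) With probability at least $1-2e^{-k\log(eN/k)}$, we have $\delta_{2k}\le C\sqrt{k\log(eN/k)/m}$, provided the right side is below one. This is the argument of [2] applied to the concentration bound of [8] for a uniformly random projection.
- (G3) Over a class of sets of VC dimension $O(m)$, the fraction of columns in each set is within $C\sqrt\eta$ of its probability, with probability at least $1-e^{-m}$. This follows from [14, Sec. 8.3] and the bounded differences inequality.

*Proof of Theorem 1.1(b) and (c):* In (c), we have $km\ge k^2\ge N$, and (G2) gives $\delta_{2k}\le c\eta^\gamma$. Every run lies in $\mathcal B$ after one step, so Prop. 3.2 applies.

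In (b), $\eta$ is small. Put $\ell=\log(1/\eta)$ and $k'=\min(k,\lfloor c_1m/\ell\rfloor)$. For a small fixed $c_1$, (G2) gives $\delta_{2k'}\le1/20$ with the stated probability. Since $m\ge k\ge\sqrt N$ and $N$ is large, we also have $m\le k'^2$.

Let $L=\sqrt{\ell/2}$. For unit $w$, the sets $\{\xi:L\le|\langle\xi,w\rangle|\le3L\}$ have Gaussian measure at least $\eta^{1/3}$ and form a class of VC dimension $O(m)$. By (G3), every vector $\Phi^Tw$ has more than $m$ entries of magnitude between $L\|w\|$ and $3L\|w\|$.

For $h$ in the cone of order $k'$, write $Gh=\Phi^Tw$. By (G1), $\|w\|\ge\|Gh\|/(2\sqrt N)\ge\|h\|/\sqrt{8m}$. So (3) holds for $k'$ with $a=\frac14\sqrt{\ell/m}$.

If $k'<k$, then $k'a^2\ge c_1/32\ge C\eta^{2\gamma}$. If $k'=k$, the assumption $m\le cm_*$ gives $\ell\ge\frac\alpha2\log(N/k)$, and again $k'a^2\ge C\eta^{2\gamma}$. Prop. 2.4 or Prop. 2.5 supplies the trap. □

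## 4. The least norm starting point

We now prove Theorem 1.2. A block of large entries first drives coordinate $i$ to the wrong sign and pushes a block of small entries outward. By the time coordinate $i$ turns around, the small entries have taken its share of the norm.

Put
$$a=\tfrac14\sqrt{\log N/m},\qquad R=a^{-(1-p)/10},\qquad n=\lceil a^{-1}R^{-(1-p)/2}\rceil,\qquad b=\lceil LR^2\rceil,$$
where $L$ is a constant fixed below. Then $a\to0$, and eventually $\eta\le a^{4/(1-p)}$. We will use
$$na\log(1/a)\to0,\qquad b^{3/2}+ba^{-p}=o(n),\qquad R^p=o(naR),\qquad R^{2-p}a^{(1-p)/2}\to0.\tag{8}$$

**Proposition 4.1.** *There is an absolute constant $K\ge1$ such that the following holds with probability tending to one. All entries of $G-I$ have magnitude at most $Ka$. Moreover, the indices can be partitioned into $\{i\},U,S,O$, with $|U|=b$ and $|S|=n$, so that for $u=\mathbf 1_U/\sqrt b$,*
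$$G_{il}\le-a\ \ (l\in U),\qquad G_{il}\ge a,\ (Gu)_l\ge a\ \ (l\in S),\qquad|(Gu)_l|\le Ka\ \ (l\in S\cup O).$$

*Proof:* By (G1), replacing $G$ by $\tilde G=\Phi^T\Phi/m$ changes each of these quantities by $O(\sqrt\eta)=o(a)$. The entrywise bound for $\tilde G-I$ is a union bound over Gaussian and chi-squared tails.

Fix $i$, and let $\xi_l$ be the component of column $l\ne i$ along the unit vector in the direction of column $i$. The $\xi_l$ are independent standard Gaussians. Each of the events $\xi_l\le-2a\sqrt m$ and $\xi_l\ge2a\sqrt m$ has probability $N^{-1/8-o(1)}$. Choose $U$ among the indices of the first kind, using the $\xi_l$ alone.

Condition on all $\xi_l$ and on the columns in $U\cup\{i\}$. For the remaining $l$, the numbers $(\tilde Gu)_l$ are independent Gaussians with mean $O(a^2\sqrt b)=o(a)$ and variance $(1+o(1))/m$. With high probability they are all $O(a)$, and $N^{3/4-o(1)}\ge n$ indices of the second kind have $(\tilde Gu)_l\ge2a$. Choose $S$ among those. □

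Fix $0<H\le1/(200K)$ with $10K(4KH)^{1-p}\le p/10$. Put $T_0=100/(pH)$, and fix $L$ with $\sqrt L\,He^{-2T_0}\ge2$. Our signal is
$$\hat x=(H/a)u+\mathbf 1_S+R\,\mathbf 1_i.$$
It has $O(n)$ non-zeros, as Theorem 1.2 requires, and $z=(1+o(1))n$. The next proposition completes the proof of that theorem.

**Proposition 4.2.** *Under the conclusions of Prop. 4.1 and for small $a$, every run from $x^0=0$ has $x_i^t=0$ for all large $t$.*

*Proof:* Put $q_t=(1-\eta)^t$ and $\phi_t=Hq_t+aR$. For a sequence $y$, write $[y]_t=\sum_{s<t}q_{t-1-s}y_s$. Then
$$\psi_t:=\eta[\phi]_t=H\eta t\,q_{t-1}+aR(1-q_t)\le\min\{2H(1-q_t),\ C\log(1/a)\phi_t\}.$$
Since $f$ does not increase, every step has length at most $2\|P\hat x\|=O(\sqrt\eta/a)=O(a)$.

We show by induction that
$$\|r^t\|_1\le\frac{\phi_t}{2Ka},\qquad\text{where }r^t=\hat x-x^t-q_t(H/a)u-R\,\mathbf 1_i.\tag{9}$$
This holds at $t=0$. Assume it through some step. Stages 1–4 concern only the steps covered by this assumption and the iterates they produce. Stage 5 closes the induction.

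*Stage 1: one step.* With $e^t=(G-I)(\hat x-x^t)$, we have $v^t=(1-\eta)x^t+\eta(\hat x+e^t)$. By (9) and Prop. 4.1,
$$\begin{gathered}e^t_l\ge\phi_t/2\ \text{ on }S,\qquad|e^t_l|\le2K\phi_t\ \text{ on }S\cup O,\\|e^t_l|\le2K\sqrt b\,\phi_t\ \text{ on }U\cup\{i\},\qquad e_i^t\le1-H\sqrt b\,q_t.\end{gathered}\tag{10}$$
In particular, $-x_i^t\le2K\sqrt b\,\psi_t\le C_1R$. On $S\cup U$ we have $\hat x_j+e^t_j\ge1$, so these coordinates stay non-negative. Writing $\sigma_j^t=v_j^t-x_j^{t+1}\ge0$, we get
$$x_j^t=(1-q_t)\hat x_j+\eta[e_j]_t-[\sigma_j]_t\qquad(j\in S\cup U).\tag{11}$$

Let $Z_t=z-\sum_{S\cup U}(x_j^t)^p\ge0$ be the norm left for the other coordinates. Let $\theta_t$ be the multiplier (2) of step $t$. Call the step *regular* if $x^{t+1}_j\in[\frac12,2]$ on $S$ and $x^{t+1}_j\ge\frac12$ on $U$. For a regular step and $w_j=(x_j^{t+1})^{p-1}$,
$$(1-\eta)(x_j^t-x_j^{t+1})+\eta(\hat x_j-x_j^{t+1})=\theta_tw_j-\eta e_j^t.$$
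Multiply by $pw_j$, use concavity of $y^p$ at $x_j^{t+1}$, and sum over $S\cup U$. By (8) and (10),
$$Z_{t+1}\le(1-\eta)Z_t+\eta R^p-p\eta\sum w_je_j^t+p\theta_t\sum w_j^2\le(1-\eta)Z_t-\tfrac p5n\eta\phi_t+5n\theta_t.\tag{12}$$

Let $Y_t=\max(x_i^t,\|x_O^t\|_\infty)$. Call step $t$ *closed* if $Y_{t+1}=0$ and $\|x^{t+1}\|_p^p=z$, and *open* otherwise. After a closed step,
$$Z_{t+1}=|x_i^{t+1}|^p\le M:=(C_1R)^p.$$
In an open step, either $x^{t+1}=v^t$ or (2) applies to a coordinate attaining $Y_{t+1}>0$. So there is $d_t\ge0$, taken to be zero in the first case, with
$$\theta_t=d_tY_{t+1}^{1-p},\qquad Y_{t+1}+d_t\le\max(v_i^t,\|v_O^t\|_\infty).\tag{13}$$

*Stage 2: a closed step occurs early.* Let $T$ be the first closed step, and consider $t\le\min(T,T_0/\eta)$. The choice of $L$ gives $R+e_i^t\le0$, so coordinate $i$ stays non-positive. Then (10) and (13) give
$$Y_t+[d]_t\le2K\psi_t\le4KH(1-q_t).\tag{14}$$

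For $j\in S\cup U$ we claim that $\sigma_j^t\le d_t$ in these open steps. If this holds before step $t$, then (11) and (14) give $x_j^t\ge1-q_t-[d]_t\ge Y_t$, so $v_j^t>\|v_O^t\|_\infty$. The ordering property gives $x_j^{t+1}\ge Y_{t+1}$, and (2) proves the claim.

Consequently $x_j^t$ is within $4KH$ of $1-q_t$ on $S$, and is at least $1-q_t-4KH$ on $U$. These steps are therefore regular from $t_1=\lceil2/\eta\rceil$ on. Summing (12) with $\theta_t\le(4KH)^{1-p}d_t$ gives
$$0\le Z_t\le q_{t-t_1}z-\tfrac p5nH\eta(t-t_1)q_{t-1}+\tfrac p{10}n\psi_t.$$
Dividing by $nq_{t-1}$ yields $\eta t\le90/(pH)$. Hence $\eta T<T_0$.

*Stage 3: later steps are regular as long as $Z_t\le M$.* On $U$, (11) gives $(x_j^t)^p-\hat x_j^p\le2K\sqrt b\,\psi_t$. So if $Z_t\le M$, some $j_0\in S$ has $x_{j_0}^t\ge1-\psi_t-CM/n$. By (11),
$$q_t+[\sigma_{j_0}]_t\le3K\psi_t+CM/n\le7KH.\tag{15}$$
At $t=T+1$ this shows that $q_T\le8KH$. By Stage 2 and the bound on step lengths, step $T$ is regular.

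Suppose steps $T,\dots,t-1$ are regular and $Z_t\le M$. In those steps, (2) gives $\sigma_j\le4\sigma_{j_0}$ for all $j\in S\cup U$. The earlier steps are controlled by (14). Thus
$$[\sigma_j]_t\le14K\psi_t+CM/n\qquad(j\in S\cup U).\tag{16}$$
By (11), (15) and (16), we have $|x_j^t-1|\le40KH\le1/5$ on $S$ and $x_j^t\ge4/5$ on $U$. So step $t$ is regular too.

*Stage 4: eventually every step is closed.* By (10), $R+e_i^t\ge R/2$ once $\eta t$ exceeds a constant. From then on, the negative part of $x_i^t$ falls by at least $\eta R/2$ per step until it vanishes. So there is a constant $T_1>T_0$ with $x_i^t\ge0$ for $\eta t\ge T_1$.

Suppose step $t-1$ is closed and the next $j$ steps are open, and put $s=\eta j$. By (10) and (13), each of these steps satisfies $Y_{\rm new}+d\le Y_{\rm old}+CR\eta$. So $Y\le CRs$ throughout, and the multipliers sum to at most $(CRs)^{2-p}$. As long as the steps are regular, (12) gives
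$$0\le Z_{t+j}\le Z_t-\tfrac p5n\phi_{t+j}s+5n(CRs)^{2-p}.\tag{17}$$

Take $\eta t\le T_1+1$ and $s\le2\sqrt a$. Then $\phi_{t+j}\ge c$, and by (8) the right side of (17) is at most $Z_t-cns$. Induction on $j$, with Stage 3, shows that $Z\le M$ and regularity persist. Since $M=o(n\sqrt a)$, the open steps end before $s$ reaches $\sqrt a$. In particular $Y\le1$ throughout.

Some closed step therefore ends at a time $t$ with $T_1\le\eta t\le T_1+1$. There $x_i^t=0$ and $Z_t=0$. If the next step were open, (17) would give
$$0\le-\tfrac p5naR\eta+5n(CR\eta)^{2-p},$$
which is false because $(R\eta)^{1-p}=o(a)$. So the next step is closed, and again $x_i=0$ and $Z=0$. The same holds for all subsequent steps.

*Stage 5: closing the induction.* The bound (16) also holds for $t\le T$, by Stage 2. With (11), it bounds the contribution of $S\cup U$ to $\|r^t\|_1$ by $C(nq_t+n\psi_t+M)$. The negative part of $x_i^t$ contributes at most $C\sqrt b\,\psi_t$.

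Since $Y_t\le1$, the remaining entries contribute at most $Z_t$. This is $O(n\phi_t)$ for $t\le T$ and at most $M$ afterwards. Using (8) and $M=o(R)$, we conclude that
$$\|r^t\|_1\le Cn\log(1/a)\phi_t+CM=o(\phi_t/a).$$
Thus (9) holds for all $t$, and Stage 4 proves the proposition. □

## 5. Conclusion

We have shown that a perfect projection routine and the true norm do not bring $L_p$POCS to the measurement count of its convex counterpart. For $\sqrt N\le k\le cN$, recovery from every start takes order $N(\frac kN\log\frac Nk)^\alpha$ Gaussian measurements. Since the long step iteration needs only $O(k\log(N/k))$ [1, 11], the loss comes from the step length.

Our lower bounds use signals chosen from the matrix, so they do not conflict with the good behavior on test signals reported in [7]. We have not determined the exact threshold for $k<\sqrt N$, nor the exact threshold for the least norm start.
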